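# BATCH REUSE IN THE DOUBLE INERTIAL STOCHASTIC FORWARD-BACKWARD-FORWARD ALGORITHM: A TRACE-CLASS DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double inertial stochastic relaxed forward-backward-forward (DI-SRIFBF) algorithm of Gibali, Ogwo and Shehu draws two independent mini-batches of size $m_k$ at iteration $k$. We ask for which mean operators one batch can serve in both forward steps. The sampled operators are monotone and have bounded variance, but they may be discontinuous. For a linear mean operator, some batch schedule guarantees almost sure weak convergence if and only if its symmetric part is of trace class. If that part has Schatten exponent $p\in[0,1]$, the critical growth is $m_k\asymp k^{(2+p)/(2-p)}$. Both directions extend to nonlinear operators through one-sided curvature bounds. In finite dimension, the usual condition $\sum 1/m_k<\infty$ suffices. In infinite dimension, for every strongly monotone mean operator and however fast the batches grow, there is an oracle with monotone Lipschitz samples and sub-Gaussian noise for which independent batches converge, while reused batches give almost surely unbounded iterates.

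**Keywords.** Stochastic forward-backward-forward splitting; double inertia; same-sample extragradient; monotone inclusion; trace-class operator; almost sure convergence.

**2020 Mathematics Subject Classification:** 47H05, 47B10, 65K15, 90C15.

## 1. Introduction

We study the inclusion

$$0\in (A+V)(x^*) \tag{1.1}$$

in a separable real Hilbert space $\mathcal H$. Here $A$ is maximally monotone, and $V=\mathbb E[V_\xi]$ is monotone, $L$-Lipschitz and accessible only through samples. We write $S$ for the set of solutions.

**Independent batches.** Tseng's forward-backward-forward (FBF) method [15] evaluates $V$ twice per iteration. Its mini-batch versions [4, 5] converge almost surely with a constant step size when $\sum 1/m_k<\infty$. Gibali, Ogwo and Shehu [7] add two inertial steps and assume only a Lipschitz mean and bounded variance. They stress that the second evaluation should use a fresh batch, since its error otherwise ceases to be conditionally centered [7, Remark 3.3]. This explains why the proof needs a fresh batch. It leaves open when the algorithm does.

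**Reused samples.** Positive results for same-sample methods impose regularity on the samples. Mishchenko *et al.* [11], Gorbunov *et al.* [8], and Yoon and Loizou [17] use Lipschitz samples, and Lee and Kim [10] use mean-square Lipschitz noise. Iusem *et al.* [9] control correlated errors for Hölder samples in $\mathbb R^d$. In the other direction, Yoon and Loizou [17, Proposition 3.2] show that extragradient with one reused, non-Lipschitz sample per iteration can fail despite a Lipschitz mean and bounded variance. Their result does not say whether growing batches repair such a failure.

**Uniform laws and overfitting.** In finite dimension, empirical subdifferentials of convex losses converge uniformly on compact sets when the mean is differentiable [13], but not in general [14]. In high dimension, empirical minimizers [6], full-batch gradient descent [2] and a second pass of stochastic gradient descent [16] can overfit. Those constructions design the population objective together with the samples. Here the mean operator is prescribed.

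**Gaps and our contributions.** We ask the following question.

> For which mean operators $V$ can the first batch be reused in the second forward step, and how fast must the batches then grow?

We take the samples to be monotone, as subgradients of convex losses are, and assume no continuity. The answer depends on a self-adjoint operator $Q$ that measures the curvature of $V$. For linear $V$ it is $Q=(V+V^*)/2$, so the skew part plays no role.

1. **Reuse at no cost in batch growth.** The condition $\sum 1/m_k<\infty$ suffices in finite dimension. It also suffices when $Q$ is of trace class and the noise has a square-integrable envelope (Theorem 4.6).
2. **Reuse at a polynomial cost.** If the eigenvalues of $Q$ are $p$-summable with $0<p\le1$, then $\sum m_k^{-(2-p)/(2+p)}<\infty$ suffices under bounded variance alone (Theorem 4.6). The resulting growth exponent is sharp for each individual linear operator (Corollary 6.1).
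3. **Failure for every schedule.** If $Q$ is not of trace class, no batch growth suffices, even for Lipschitz samples and sub-Gaussian noise (Theorem 5.2). This includes $V=\mathrm{Id}$ on $\ell^2$.

To our knowledge, these statements are new even without inertia and relaxation.

**Technical highlights.** The convergence proof bounds a monotone map on a ball through its values at the vertices of a cube. The dimension enters this bound only through $Q$. The divergence proof uses random convex functions that look almost deterministic at any fixed point, but have a large gradient at the point reached by one of their own gradient steps. Their mean curvature is taken out of $V$, which keeps the mean operator unchanged.

**Organization.** Sections 2 and 3 give the assumptions and the algorithm. Section 4 proves convergence and Section 5 proves divergence. Section 6 combines the two, and Section 7 lists the remaining questions.

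## 2. Preliminaries

The resolvent $J_{\lambda A}=(\mathrm{Id}+\lambda A)^{-1}$ is nonexpansive. The operator $A+V$ is maximally monotone, so its graph is sequentially closed in the weak-strong topology [3]. The letter $C$ denotes constants that may change from line to line.

**Stochastic framework.** An oracle is called *admissible* for $V$ if it satisfies the following assumption.

**Assumption 2.1** (Monotone oracle)**.** *The map $(\xi,x)\mapsto V_\xi(x)$ is jointly measurable, each $V_\xi:\mathcal H\to\mathcal H$ is monotone, and for some $\sigma<\infty$,*

$$\mathbb E[V_\xi(x)]=V(x),\qquad \mathbb E\|V_\xi(x)-V(x)\|^2\le\sigma^2\qquad(x\in\mathcal H).$$

**Curvature.** Let $Q\succeq0$ be bounded and self-adjoint. We call $Q$ an *upper curvature bound* for $V$ if $Q-V$ is monotone, and a *lower curvature bound* if $V-Q$ is monotone. Thus $L\,\mathrm{Id}$ is always an upper bound. For linear $V$, the symmetric part is both an upper and a lower bound.

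For $0<p\le1$, write $Q\in\mathfrak S_p$ if $Q$ is compact and its eigenvalues satisfy $\sum_j s_j^p<\infty$. The class $\mathfrak S_1$ is the trace class. Put

$$\theta_p=\frac{2-p}{2+p}.$$

**Classical tools.** We use the following two facts.

**Lemma 2.2** (Opial; see [3])**.** *Let $S\neq\emptyset$. If $\|x_k-x^*\|$ converges for each $x^*\in S$ and all weak sequential cluster points of $\{x_k\}$ lie in $S$, then $\{x_k\}$ converges weakly to a point of $S$.*

**Lemma 2.3** (Lévy's conditional Borel–Cantelli lemma)**.** *Let $\{\mathcal F_k\}$ be a filtration and $B_k\in\mathcal F_k$. Almost surely on the event $\{\sum_k\mathbb P(B_k\mid\mathcal F_{k-1})=\infty\}$, infinitely many $B_k$ occur.*

## 3. The Same-Batch DI-SRIFBF Algorithm

The method is Algorithm 1 of [7], with constant step size and relaxation and with the second draw removed.

**Algorithm 1.** Choose $x_{-1},x_0\in\mathcal H$, $\lambda>0$, $\rho\in(0,2)$, $\beta_k,\gamma_k\in[0,1)$ and $m_k\in\mathbb N$. Set $p_{-1}=x_{-1}$. For $k=0,1,\dots$:

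1. $p_k=x_k+\beta_k(x_k-x_{k-1})$ and $y_k=p_k+\gamma_k(p_k-p_{k-1})$.
2. Draw fresh i.i.d. samples $\xi_{k,1},\dots,\xi_{k,m_k}$ and let $\widehat V_k=m_k^{-1}\sum_iV_{\xi_{k,i}}$.
3. $z_k=J_{\lambda A}(y_k-\lambda\widehat V_k(y_k))$.
4. $x_{k+1}=(1-\rho)y_k+\rho\big(z_k-\lambda(\widehat V_k(z_k)-\widehat V_k(y_k))\big)$.

Let $\mathcal F_k$ be generated by batches $0,\dots,k$, and put $e_k=\widehat V_k-V$. At an $\mathcal F_{k-1}$-measurable point, such as $y_k$, the error $e_k$ is conditionally centered with second moment at most $\sigma^2/m_k$. Neither property need hold for the *correlated error* $e_k(z_k)$.

**Remark 3.1** (Relation to extragradient)**.** For $A=0$, steps 3 and 4 become

$$z_k=y_k-\lambda\widehat V_k(y_k),\qquad x_{k+1}=y_k-\rho\lambda\widehat V_k(z_k). \tag{3.1}$$

With $\rho=1$ and no inertia, this is the same-sample extragradient method.

## 4. Convergence Analysis

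In this section the oracle is admissible, $S\ne\emptyset$, and

$$\max\{1,\rho\}(1+\lambda^2L^2)<2,\qquad \sum_k(\beta_k+\gamma_k)<\infty. \tag{4.1}$$

For $\rho\le1$, the first condition is Tseng's condition $\lambda L<1$.

**Reduction to the correlated error.** As in [11], monotonicity of the samples lets us evaluate the first-order noise term at a solution. The correlated error then enters only through its square.

**Lemma 4.1** (Fundamental inequality)**.** *There are $\alpha,C>0$, depending only on $\lambda,\rho,L$, with the following property. Let $y,z,x^*,e^y,e^z,\zeta\in\mathcal H$ and*

$$d=y-z-\lambda(V(y)-V(z))-\lambda(e^y-e^z).$$

*If $\langle d-\lambda\zeta,z-x^*\rangle\ge0$, then*

$$\|y-\rho d-x^*\|^2+\alpha\|y-z\|^2\le\|y-x^*\|^2-2\rho\lambda\langle y-x^*,\zeta\rangle+C\big(\|e^y\|^2+\|e^z\|^2+\|\zeta\|^2\big).$$

*Proof.* Put $w=y-z$ and $v=\lambda(V(y)-V(z))$. Expanding the square and using the hypothesis gives

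$$\|y-\rho d-x^*\|^2\le\|y-x^*\|^2-2\rho\lambda\langle y-x^*,\zeta\rangle+2\rho\lambda\langle w,\zeta\rangle+\rho\big(\rho\|d\|^2-2\langle d,w\rangle\big).$$

With $d$ replaced by $w-v$, the last bracket equals

$$-(2-\rho)\|w\|^2+2(1-\rho)\langle w,v\rangle+\rho\|v\|^2\le-\big(2-\max\{1,\rho\}(1+\lambda^2L^2)\big)\|w\|^2.$$

Here we used $\langle w,v\rangle\ge0$ if $\rho\ge1$, and $2\langle w,v\rangle\le\|w\|^2+\|v\|^2$ if $\rho<1$. Every remaining term is quadratic in the errors, or bounded by a constant times $\|w\|$ times the norm of an error. Young's inequality finishes the proof. □

**Lemma 4.2** (Square-summable errors suffice)**.** *Suppose that $\sum1/m_k<\infty$ and that $\sum\|e_k(z_k)\|^2<\infty$ a.s. Then, almost surely, $\{x_k\}$ converges weakly to a point of $S$ and*

$$\sum_k\operatorname{dist}^2\big(0,(A+V)(z_k)\big)<\infty. \tag{4.2}$$

*Proof.* **Step 1 (Pathwise recursion).** Fix $x^*\in S$. Put $d_k=(y_k-x_{k+1})/\rho$ and $\zeta_k=e_k(x^*)$. Then

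$$d_k/\lambda\in(A+\widehat V_k)(z_k),\qquad \zeta_k\in(A+\widehat V_k)(x^*).$$

Since $A+\widehat V_k$ is monotone, Lemma 4.1 applies with $e^y=e_k(y_k)$ and $e^z=e_k(z_k)$.

Let $D_k=\max\{1,\max_{j\le k}\|x_j-x^*\|\}$ and $\kappa_k=2\beta_k+6\gamma_k\le8$. With $\beta_{-1}=0$ and $x_{-2}=x_{-1}$,

$$y_k-x_k=(\beta_k+\gamma_k+\beta_k\gamma_k)(x_k-x_{k-1})-\gamma_k\beta_{k-1}(x_{k-1}-x_{k-2}),$$

so $\|y_k-x_k\|\le\kappa_kD_k$. Consequently,

$$\|x_{k+1}-x^*\|^2+\alpha\|y_k-z_k\|^2\le\|x_k-x^*\|^2+10\kappa_kD_k^2+D_k\eta_k+b_k, \tag{4.3}$$

where $b_k\ge0$ is almost surely summable and $\eta_k=-2\rho\lambda\langle y_k-x^*,\zeta_k\rangle/D_k$. The $\eta_k$ are martingale differences with $\mathbb E\eta_k^2\le C/m_k$. Hence $\sum\eta_k$ converges a.s.

**Step 2 (Boundedness).** Fix an outcome for which these series converge, and choose $n$ with $10\sum_{j\ge n}\kappa_j\le1/2$. Since $D_k$ is nondecreasing, summation by parts gives $|\sum_{j=n}^kD_j\eta_j|\le C'D_k$, where $C'$ depends on the outcome. Summing (4.3) yields

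$$D_{k+1}^2\le D_n^2+\tfrac12D_{k+1}^2+C'D_{k+1}+\sum_jb_j\qquad(k\ge n).$$

Thus $D_k$ is bounded, and $\sum D_k\eta_k$ converges by Abel's test. The last three terms of (4.3) therefore form a convergent series. It follows that $\|x_k-x^*\|$ converges and that $\sum\|y_k-z_k\|^2<\infty$.

**Step 3 (Cluster points).** The vectors $d_k/\lambda-e_k(z_k)\in(A+V)(z_k)$ are square-summable, which proves (4.2). Since $z_k-x_k\to0$, all weak cluster points of $\{x_k\}$ lie in $S$. Apply Step 2 to a countable dense subset of $S$. By the triangle inequality, $\|x_k-x^*\|$ then converges for all $x^*\in S$ outside a single null set, and Lemma 2.2 applies. □

**Remark 4.3** (Independent batches)**.** Suppose the second evaluation uses an independent batch, with error $e_k^z$. Then $d_k/\lambda-e_k^z\in(A+V)(z_k)$, and the same proof works with $\zeta_k=e_k^z$. Thus the method of [7] converges under (4.1) and $\sum1/m_k<\infty$ for every oracle considered in this paper.

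**A bound for monotone maps.** Let $Q\succeq0$ have finite trace $T$, and let $\{v_j\}$ be an orthonormal basis of $\mathcal H$ with $Qv_j=s_jv_j$. Fix $r>0$ and a finite $n\le\dim\mathcal H$. Let $\Pi_n$ be the projection onto the span of $v_1,\dots,v_n$. Put $G=\sum_{j\le n}\varepsilon_jv_j$, and let $\operatorname{Av}$ denote the average over $\varepsilon\in\{\pm1\}^n$. For $f:\mathcal H\to\mathcal H$, define

$$X(f)=\big(\operatorname{Av}\|f(8rG)\|^2\big)^{1/2},\qquad \Delta_j(f)=8rs_j+\operatorname{Av}\,\varepsilon_j\langle f(8rG),v_j\rangle,\qquad \Delta(f)=\sum_{j\le n}\Delta_j(f).$$

The Cauchy–Schwarz and Bessel inequalities give, for $I\subseteq\{1,\dots,n\}$,

$$\sum_{j\in I}\Delta_j(f)\le8rT+\sqrt{|I|}\,X(f). \tag{4.4}$$

Local averages are known to control monotone maps in $\mathbb R^n$ [1]. Averaging a quadratic form to obtain its trace is the device behind Sazonov's theorem [12]. The next lemma combines these ideas.

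**Lemma 4.4** (Cube bound)**.** *If $f+Q$ is monotone, then $\Delta_j(f)\ge0$ for every $j\le n$. Moreover, for $\|x\|\le r$ and $w=f(x)+Qx-f(0)$,*

$$\|f(x)\|\le9rT+2\|f(0)\|+X(f)+8\Delta(f)+2\|w-\Pi_nw\|. \tag{4.5}$$

*Proof.* Let $g=f+Q-f(0)$, so that $\Delta_j(f)=\operatorname{Av}\varepsilon_j\langle g(8rG),v_j\rangle$. Pair the sign vectors that differ only in coordinate $j$. Monotonicity of $g$ shows that each pair contributes a nonnegative amount.

Monotonicity between $x$ and $x'=8rG$ gives

$$\langle w,x'\rangle\le\langle g(x'),x'\rangle+r\|g(x')\|+r\|w\|.$$

The right side is nonnegative because $g(0)=0$, so we may replace the left side by its positive part. Khintchine's inequality $\operatorname{Av}|\langle w,G\rangle|\ge\|\Pi_nw\|/\sqrt3$ and symmetry show that this positive part has average at least $2r\|\Pi_nw\|$. Therefore

$$2\|\Pi_nw\|\le8\Delta(f)+\operatorname{Av}\|g(8rG)\|+\|w\|.$$

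Since $\|QG\|\le T$, we have $\operatorname{Av}\|g(8rG)\|\le X(f)+8rT+\|f(0)\|$. Now use $\|\Pi_nw\|\ge\|w\|-\|w-\Pi_nw\|$ and $\|f(x)\|\le\|w\|+rT+\|f(0)\|$. □

**The correlated error.** We consider three cases, each with an exponent $\theta$.

- **(a)** $V$ has an upper curvature bound $Q\in\mathfrak S_p$ with $0<p\le1$. Set $\theta=\theta_p$.
- **(b)** $V$ has an upper curvature bound $Q\in\mathfrak S_1$, and $\|V_\xi(x)-V(x)\|\le F_\xi$ for all $x$, where $\mathbb EF_\xi^2<\infty$. Set $\theta=1$.
- **(c)** $\dim\mathcal H<\infty$. Set $Q=L\,\mathrm{Id}$ and $\theta=1$.

Following [9], we localize the batch-dependent point in a small ball. Lemma 4.4 replaces the continuity assumption used there.

**Proposition 4.5** (Error at a batch-dependent point)**.** *Let $e$ be the error map of a batch of size $m$, and fix $c\in\mathcal H$. Let $z$ be any measurable function of the batch with $\mathbb E\|z-c\|^2\le\lambda^2\sigma^2/m$. In each of the cases (a)–(c),*

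$$\mathbb E\min\{1,\|e(z)\|^2\}\le Cm^{-\theta},$$

*where $C$ does not depend on $m$, $c$ or $z$.*

*Proof.* Put $e_\xi=V_\xi-V$. Each $e_\xi+Q=V_\xi+(Q-V)$ is monotone, and so is $e+Q$. These properties and the noise bounds survive translation of the argument, so we may take $c=0$. Below, $o(1)$ and $\liminf$ refer to $n\to\infty$. In finite dimension we simply take $n=\dim\mathcal H$.

**Step 1 (Localization).** Fix $r_*\in[m^{-1/2},1]$. Let $\mathcal R$ consist of the radii $2^i/\sqrt m$, $i\ge0$, that do not exceed $2r_*$. We shall construct nonnegative random variables $W$ and $U_r$ such that

$$\|e(x)\|\le C(r+W)+U_r\qquad(\|x\|\le r,\ r\in\mathcal R). \tag{4.6}$$

If $\|z\|\le r_*$, some $r\in\mathcal R$ satisfies $\|z\|\le r\le2\|z\|+m^{-1/2}$. Together with Chebyshev's inequality for the event $\|z\|>r_*$, this gives

$$\mathbb E\min\{1,\|e(z)\|^2\}\le\frac{C}{mr_*^2}+C\,\mathbb EW^2+2\sum_{r\in\mathcal R}\mathbb E\min\{1,U_r^2\}. \tag{4.7}$$

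**Step 2 (Case (a)).** Let $I=\{j:rs_j>1/m\}$, a finite set. By (4.4) and (4.5), the bound (4.6) holds with $W=0$ and

$$U_r=\liminf_n\Big(2\|e(0)\|+\big(1+8\sqrt{|I|}\big)X(e)+8\sum_{j\le n,\ j\notin I}\Delta_j(e)\Big).$$

Both $\|e(0)\|$ and $X(e)$ have second moment at most $\sigma^2/m$. Each $\Delta_j(e)$ is nonnegative and has mean $8rs_j$. Using Fatou's lemma and $\min\{1,(s+t)^2\}\le2s^2+2t$ for $s,t\ge0$, we obtain

$$\mathbb E\min\{1,U_r^2\}\le C\Big(\frac1m+\sum_j\min\Big\{\frac1m,rs_j\Big\}\Big)\le Cm^{p-1}r^p.$$

The last step uses $\min\{s,t\}\le s^{1-p}t^p$ and $r\ge1/m$. The sum over $\mathcal R$ is geometric, so (4.7) is at most $C(m^{-1}r_*^{-2}+m^{p-1}r_*^p)$. For $r_*=m^{-p/(2+p)}$, both terms equal $m^{-\theta_p}$.

**Step 3 (An envelope in case (c)).** In the remaining cases take $r_*=1$, so that all radii are at most $2$. In case (c), all points used below then lie in the ball of radius $16\sqrt n$. Apply (4.4) and (4.5) to $e_\xi$ with this radius. They bound $\|e_\xi\|$ on that ball by a random variable $F_\xi$ with $\mathbb EF_\xi^2\le C(n,L,\sigma)$. We can therefore treat (b) and (c) together.

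**Step 4 (Removing samples with large $\Delta$).** Write $F_i=F_{\xi_i}$ and define

$$\Lambda=\frac1m\sum_{i=1}^m\min\{F_i,\Delta(e_{\xi_i})\},\qquad f=\frac1m\sum_{i:\ \Delta(e_{\xi_i})\le F_i}e_{\xi_i}.$$

Then $f+Q$ is monotone, $\Delta(f)\le\Lambda+8rT$, and $\|f-e\|\le\Lambda$ at all relevant points. Applying (4.5) to $f$ gives, for $\|x\|\le r$,

$$\|e(x)\|\le73rT+2\|e(0)\|+X(e)+16\Lambda+o(1). \tag{4.8}$$

Here $o(1)$ is the last term of (4.5) for $e$. Note also that $\mathbb E\Lambda\le\mathbb E\Delta(e_\xi)\le8rT$.

**Step 5 (One truncation for all radii).** For a scalar or vector function $\phi$ with $\|\phi(\xi)\|\le F_\xi$, let $\phi^\flat$ be the centered batch average of $\phi(\xi)\mathbf 1_{F_\xi\le\sqrt m}$. Then

$$\Big\|\frac1m\sum_i\phi(\xi_i)-\mathbb E\phi\Big\|\le\|\phi^\flat\|+W,\qquad W=\frac1m\sum_iF_i\mathbf 1_{F_i>\sqrt m}+\mathbb E\big[F_\xi\mathbf 1_{F_\xi>\sqrt m}\big].$$

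The variable $W$ does not depend on $\phi$. Its variance is at most $\mathbb EF_\xi^2/m$ and its mean is at most $2\mathbb EF_\xi^2/\sqrt m$, so $\mathbb EW^2\le C/m$.

For i.i.d. centered vectors $Y_i$, one has $\mathbb E\|\sum_{i\le m} Y_i\|^4\le m\mathbb E\|Y_1\|^4+3m^2(\mathbb E\|Y_1\|^2)^2$. The centered truncated variables have norm at most $2\sqrt m$ and second moment at most $\mathbb EF_\xi^2$. Hence $\mathbb E\|\phi^\flat\|^4\le C/m^2$.

Apply this decomposition to $e(0)$, to each $e(8rG)$, and to $\Lambda$ in (4.8). By Jensen's inequality and Fatou's lemma, there is a random variable $Z_r\ge0$ such that

$$\|e(x)\|\le201rT+19W+Z_r\quad(\|x\|\le r),\qquad \mathbb EZ_r^4\le C/m^2.$$

Since $Z_r\le r+Z_r^2/r$, the bound (4.6) holds with $U_r=Z_r^2/r$. Finally,

$$\sum_{r\in\mathcal R}\mathbb EU_r^2\le\frac C{m^2}\sum_{i\ge0}\frac m{4^i}\le\frac Cm,$$

and (4.7) completes the proof. □

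**Almost sure weak convergence.**

**Theorem 4.6** (Convergence with reused batches)**.** *Assume Assumption 2.1, $S\ne\emptyset$, (4.1), and one of the cases (a)–(c). If $\sum_km_k^{-\theta}<\infty$, then the iterates of Algorithm 1 converge weakly to a point of $S$ almost surely. Moreover,*

$$\min_{j\le k}\operatorname{dist}^2\big(0,(A+V)(z_j)\big)=o(1/k)\quad\text{a.s.}$$

*Proof.* Condition on $\mathcal F_{k-1}$ and put $c=J_{\lambda A}(y_k-\lambda V(y_k))$. Nonexpansivity gives $\|z_k-c\|\le\lambda\|e_k(y_k)\|$, so Proposition 4.5 applies. Hence $\sum_k\mathbb E\min\{1,\|e_k(z_k)\|^2\}<\infty$, which implies $\sum_k\|e_k(z_k)\|^2<\infty$ a.s. Since $\theta\le1$, we also have $\sum1/m_k<\infty$, and Lemma 4.2 gives convergence. For the rate, bound the minimum by the average over $k/2\le j\le k$ and use (4.2). □

**Remark 4.7** (Sharpness in cases (b) and (c))**.** Take $\mathcal H=\mathbb R$, $A=V=0$, no inertia, and $V_\xi\equiv\xi$ standard Gaussian. The iterates have independent Gaussian increments with variances $\rho^2\lambda^2/m_k$. They converge only if $\sum1/m_k<\infty$.

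**Remark 4.8** (A discontinuous example)**.** Quantile regression at level $t\in(0,1)$, with a feature $\Phi\in\mathcal H$, uses

$$V_\xi(x)=(\mathbf 1_{Y\le\langle x,\Phi\rangle}-t)\Phi,\qquad \xi=(\Phi,Y).$$

Suppose that $\mathbb E\|\Phi\|^2<\infty$ and that the conditional density of $Y$ is at most $\bar f$. Then case (b) holds with $Q=\bar f\,\mathbb E[\Phi\otimes\Phi]$ and $F_\xi=\|\Phi\|+\mathbb E\|\Phi\|$. One batch per iteration therefore suffices in any dimension under $\sum1/m_k<\infty$.

## 5. Divergence under Batch Reuse

Throughout this section $A=0$. The idea of steering an iterate into a direction where the sample misrepresents its mean comes from the overfitting literature, notably [2], which builds on [6]. The construction below does this while preserving a prescribed mean and the monotonicity of every sample.

**One block of noise.** Let $\{v_j\}_{j\in I}$ be a finite orthonormal family, $\Pi$ the projection onto its span, and $Q_I=\sum_{j\in I}s_jv_j\otimes v_j$. Choose $R,M,K\ge1$, $q\in(0,1/M]$, $\nu\in(0,1)$, and weights $c_j\in[0,\nu]$ with $\sum_{j\in I}c_j=1$. Assume that

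$$K^2\ge4\log(1/\nu),\qquad K\sqrt\nu\le\frac1{96},\qquad 144\,qMKc_j\le\lambda\sqrt\nu\,s_j\quad(j\in I). \tag{5.1}$$

Set

$$r=R\sqrt\nu,\qquad h=\frac{48RM}\lambda,\qquad \omega=hK\sqrt\nu,\qquad \Sigma=\sum_{j\in I}c_jv_j\otimes v_j.$$

Let $u\sim\mathcal N(0,\Sigma)$, $g\sim\mathcal N(0,1)$ and $\iota\sim\mathrm{Bernoulli}(q)$ be independent. Define

$$\ell(x)=\langle u,x\rangle+rg,\qquad N(x)=\big(r^2+\langle\Sigma x,x\rangle\big)^{1/2},\qquad \Gamma=hK\nabla N.$$

For each fixed $x$, the ratio $\ell(x)/N(x)$ is standard Gaussian. Also $\|\Gamma(x)\|\le\omega$ and $0\preceq\nabla^2N\preceq\Sigma/r$.

Fix a smooth convex function $\chi$ with $\chi(t)=2$ for $t\le1$ and $\chi(t)=t$ for $t\ge3$. It satisfies $0\le\chi'\le1$ and $0\le\chi(t)-t\chi'(t)\le2$. Put $\bar\chi=\mathbb E\chi(g/K)\in[2,3]$, and define

$$\psi(x)=hKN(x)\,\chi\Big(\frac{\ell(x)}{KN(x)}\Big)-\omega\langle u,x\rangle,\qquad \mathcal E=\iota\nabla\psi-q\bar\chi\,\Gamma.$$

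The noise $\mathcal E(x)$ depends only on $\Pi x$ and lies in the range of $\Pi$.

**Lemma 5.1** (Properties of a block)**.**

1. *The map $\mathcal E$ is Lipschitz, and $\mathcal E+Q_I$ is monotone.*
2. *For every $x$, $\mathbb E\mathcal E(x)=0$ and $\mathbb E\|\mathcal E(x)\|^2\le21q\omega^2$.*
3. *Let $\overline{\mathcal E}$ be the average of $m\le M$ independent copies of $\mathcal E$. For all $y,y'\in\mathcal H$ with $\|y'\|\le R$,*

$$\mathbb P\Big(\big\|\overline{\mathcal E}\big(y'-\lambda\overline{\mathcal E}(y)\big)\big\|\ge16R/\lambda\Big)\ge mq/9.$$

*Proof.* (1) The perspective $(s,N)\mapsto N\chi(s/N)$ is jointly convex and nondecreasing in $N>0$. Since $\ell$ is affine and $N$ is convex, $\psi$ is convex. With $t=\ell(x)/(KN(x))$,

$$\nabla\psi(x)=(h\chi'(t)-\omega)u+(\chi(t)-t\chi'(t))\Gamma(x). \tag{5.2}$$

The derivative of this map is bounded in $x$, because $N\ge r$ and $\chi''$ vanishes outside $[1,3]$. By (5.1),

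$$0\preceq q\bar\chi\,hK\nabla^2N\preceq\frac{3qhK}{r}\Sigma=\frac{144\,qMK}{\lambda\sqrt\nu}\Sigma\preceq Q_I. \tag{5.3}$$

Thus $Q_I-q\bar\chi\Gamma$ is Lipschitz and monotone, which proves (1).

(2) We have $\mathbb E\psi=hK\bar\chi N$. From (5.2),

$$\|\nabla\psi(x)\|\le h\|u\|\mathbf 1_{\ell(x)>KN(x)}+\omega\|u\|+2\omega. \tag{5.4}$$

This justifies differentiation under the expectation, so $\mathbb E\nabla\psi=\bar\chi\Gamma$ and $\mathcal E$ is centered. Since $\mathbb E\|u\|^4\le3$ and $\mathbb P(g>K)\le e^{-K^2/2}\le\nu^2$,

$$\mathbb E\|\mathcal E(x)\|^2\le q\,\mathbb E\|\nabla\psi(x)\|^2\le3q(\sqrt3\,h^2\nu+5\omega^2)\le21q\omega^2.$$

(3) With probability $mq(1-q)^{m-1}\ge mq/3$, exactly one copy has $\iota=1$. Condition on this event, and let $u,\ell,\psi$ refer to that copy. Define the deterministic point

$$y''=y'-\lambda(2/m-q\bar\chi)\Gamma(y).$$

Consider the three events

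$$\ell(y'')\ge0,\qquad \ell(y)\le KN(y),\qquad \tfrac12\le\|u\|\le2.$$

The first has probability $1/2$, and the second fails with probability at most $\nu^2$. The third fails with probability at most $4\nu$, because $\|u\|^2$ has mean $1$ and variance at most $2\nu$. As $\nu\le96^{-2}$, all three hold with probability at least $1/3$.

On their intersection, (5.2) gives $\nabla\psi(y)=2\Gamma(y)-\omega u$. Therefore

$$z:=y'-\lambda\overline{\mathcal E}(y)=y''+\tau u,\qquad \tau=\frac{\lambda\omega}m\ge48Kr.$$

Since $|2/m-q\bar\chi|\le2/m$, we have $\|z\|\le R+4\tau$, and hence $N(z)\le2r+4\sqrt\nu\,\tau$. It follows that

$$3KN(z)\le6Kr+12K\sqrt\nu\,\tau\le\frac\tau4\le\ell(y'')+\tau\|u\|^2=\ell(z).$$

Now (5.2) gives $\nabla\psi(z)=(h-\omega)u$. Using $\omega\le h/96$, we conclude that

$$\|\overline{\mathcal E}(z)\|\ge\frac{h-\omega}{2m}-3q\omega\ge\frac{h-7\omega}{2m}\ge\frac h{3M}=\frac{16R}\lambda.\qquad\square$$

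**Assembling the blocks.**

**Theorem 5.2** (Divergence with reused batches)**.** *Let $A=0$, let $Q$ be a lower curvature bound for $V$, and fix $\lambda,\sigma>0$ and a schedule with $\sum1/m_k<\infty$. Suppose that either*

- *(i) $Q\notin\mathfrak S_1$; or*
- *(ii) $Q\notin\mathfrak S_p$ for some $p\in(0,1]$, and $m_k\asymp k^a$ with $1<a<(2+p)/(2-p)$.*

*Then there is an admissible oracle for $V$, with variance at most $\sigma^2$ and with every $V_\xi$ Lipschitz, such that Algorithm 1 satisfies*

$$\sup_k\|x_k\|=\infty\quad\text{a.s.}$$

*for all starting points and all choices of $\rho,\beta_k,\gamma_k$. In case (i), the oracle can also be chosen to satisfy*

$$\sup_x\mathbb E\exp\big(\|V_\xi(x)-V(x)\|^2/\sigma^2\big)\le2. \tag{5.5}$$

*Proof.* If $Q$ is not compact, the spectral theorem shows that it dominates a positive multiple of an infinite-rank projection. We replace $Q$ by that operator. In all cases we may then write $Q=\sum_js_jv_j\otimes v_j$, with $\{v_j\}$ orthonormal and $s_1\ge s_2\ge\dots>0$.

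For $b=1,2,\dots$, we choose inductively a block with $R_b=b$ and a finite set $\mathcal K_b$ of iterations. The index sets $I_b$ are to be pairwise disjoint, as are the sets $\mathcal K_b$. Besides (5.1), we require

$$M_b=\max_{k\in\mathcal K_b}m_k,\qquad q_b=\Big(\sum_{k\in\mathcal K_b}m_k\Big)^{-1}\le2^{-b},\qquad 21q_b\omega_b^2\le4^{-b}\sigma^2. \tag{5.6}$$

We omit the subscript $b$ in Steps 1 and 2.

**Step 1 (Parameters in case (i)).** Let $\mathcal K$ consist of one unused iteration with $m_k\ge2^b$. This fixes $M$, $q=1/M$ and $h$. Take $K=\nu^{-1/4}$, so that $\omega=h\nu^{1/4}$. For small $\nu$, both (5.6) and the first two conditions of (5.1) hold. Because $\sum s_j=\infty$, the series

$$\sum_j\min\Big\{\nu,\frac{\lambda\sqrt\nu\,s_j}{144K}\Big\}$$

over the unused indices diverges. Choose finitely many terms with sum at least $1$, and scale them down to obtain the weights $c_j$.

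For (5.5), use the Orlicz norm $\|Y\|_{\rm sg}=\inf\{t>0:\mathbb E\exp(\|Y\|^2/t^2)\le2\}$. Whenever $0\le 4s\nu\le1$,

$$\mathbb Ee^{s\|u\|^2}=\prod_j(1-2sc_j)^{-1/2}\le e^{2s}.$$

In particular, $\|u\|_{\rm sg}\le2$. For each fixed $s>0$ and all sufficiently small $\nu$, Cauchy–Schwarz gives

$$\mathbb E\exp\big(s\|u\|^2\mathbf 1_{\ell(x)>KN(x)}\big)\le1+e^{2s-K^2/4}.$$

The right side tends to $1$ as $\nu\to0$, and it depends on neither $x$ nor the weights. Since $h$ is fixed and $\omega\to0$, (5.4) allows us to require in addition that $\sup_x\|\mathcal E(x)\|_{\rm sg}\le2^{-b}\sigma$.

**Step 2 (Parameters in case (ii)).** Choose $p'\in(0,p)$ with $a<(2+p')/(2-p')$. Equivalently,

$$(a-1)\Big(\frac1{p'}-\frac12\Big)<1. \tag{5.7}$$

Since $\sum_ns_{2n}^p=\infty$, there are infinitely many $n$ with $s_{2n}\ge n^{-1/p'}\log n$. For such an $n$, take

$$I=\{n+1,\dots,2n\},\qquad c_j=\nu=\frac1n,\qquad K=2\sqrt{\log n},$$

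and let $\mathcal K=\{k_0+1,\dots,2k_0\}$ with $k_0=\lceil n^{1/p'-1/2}\rceil$. Then $qM\le C/k_0$ and $M\le Ck_0^a$.

The first two conditions of (5.1) hold for large $n$. So does the third, because

$$\frac{144\,qMKc_j}{\lambda\sqrt\nu}\le Cn^{-1/p'}\sqrt{\log n}\le s_{2n}.$$

Furthermore, $q\to0$, and $q\omega^2\le Cb^2k_0^{a-1}(\log n)/n\to0$ by (5.7). A sufficiently large $n$ thus gives (5.6) and the required disjointness.

**Step 3 (The oracle).** Let $\xi$ collect independent copies of the block variables, and set

$$V_\xi=V+\sum_b\mathcal E_b.$$

Since $\sum q_b<\infty$, almost surely only finitely many $\iota_b$ are nonzero. We restrict the sample space to this event. The deterministic series $\sum q_b\bar\chi_b\Gamma_b$ converges uniformly by (5.6). It is $\|Q\|$-Lipschitz by (5.3) and the orthogonality of the blocks. Hence each $V_\xi$ is Lipschitz. It is also monotone, since

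$$V_\xi=(V-Q)+\Big(Q-\sum_bQ_{I_b}\Big)+\sum_b(\mathcal E_b+Q_{I_b}).$$

For each $x$, Lemma 5.1(2) and (5.6) show that $\sum_b\mathcal E_b(x)$ converges in $L^2$, is centered, and has $L^2$ norm at most $\sigma$. The oracle is therefore admissible. In case (i), the triangle inequality for $\|\cdot\|_{\rm sg}$ gives (5.5).

**Step 4 (Unboundedness).** For $k\in\mathcal K_b$, let $B_k=\{\|e_k(z_k)\|\ge16b/\lambda\}$, and let $B_k=\emptyset$ for all other $k$. The projection of $e_k$ onto block $b$ is an average of $m_k$ copies of $\mathcal E_b$, and it depends only on the coordinates in that block. By (3.1) and Lemma 5.1(3), for $k\in\mathcal K_b$,

$$\mathbb P(B_k\mid\mathcal F_{k-1})\ge m_kq_b/9\qquad\text{on }\{\|y_k-\lambda V(y_k)\|\le b\}.$$

Consider the event that $\{x_k\}$ is bounded. There $\{y_k-\lambda V(y_k)\}$ is bounded, so each sufficiently large $b$ contributes at least $1/9$ to $\sum_k\mathbb P(B_k\mid\mathcal F_{k-1})$. By Lemma 2.3, $\{e_k(z_k)\}$ is almost surely unbounded on this event.

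On the other hand, $\sum1/m_k<\infty$ implies $e_k(y_k)\to0$ a.s. On the same event, $\{z_k\}$ is therefore bounded, and so is

$$\rho\lambda e_k(z_k)=y_k-x_{k+1}-\rho\lambda V(z_k).$$

Hence the event has probability zero. □

**Remark 5.3** (Reuse is the only cause)**.** If $V$ has a zero and (4.1) holds, then by Remark 4.3 the same oracle, schedule and parameters give convergence with two independent batches. There is no conflict with [8, 11, 17], since the Lipschitz constants of our samples are finite but are not subject to any uniform or moment bound.

## 6. Linear and Strongly Monotone Cases

Fix parameters satisfying (4.1), and consider schedules with $\sum1/m_k<\infty$. Call such a schedule *safe for $V$* if Algorithm 1 converges weakly to a solution almost surely for every admissible oracle, every maximally monotone $A$ with $S\neq\emptyset$, and all starting points.

**Corollary 6.1** (Trace-class dichotomy and critical exponent)**.** *Let $V$ be bounded, linear and monotone, and let $Q=(V+V^*)/2$.*

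1. *A safe schedule exists if and only if $Q$ is of trace class.*
2. *Suppose that $Q$ is of trace class, and put*

$$p_*=\inf\{p\in(0,1]:Q\in\mathfrak S_p\},\qquad a_*=\frac{2+p_*}{2-p_*}\in[1,3].$$

*Then $m_k\asymp k^a$ is safe if $a>a_*$, and it is not safe if $1<a<a_*$.*

*Proof.* The operator $Q$ is both an upper and a lower curvature bound, and $0\in S$ when $A=0$. If $Q\notin\mathfrak S_1$, Theorem 5.2(i) excludes every schedule. Now let $Q\in\mathfrak S_1$. If $a>a_*$, there is $p\in(0,1]$ with $Q\in\mathfrak S_p$ and $a\theta_p>1$, so Theorem 4.6 applies. If $1<a<a_*$, there is $p\in(0,p_*)$ with $a<1/\theta_p$, so Theorem 5.2(ii) applies. □

**Remark 6.2** (The jump at trace class)**.** For eigenvalues $s_j\asymp j^{-t}$ with $t>1$, the critical exponent is $(2t+1)/(2t-1)$. It equals $5/3$ at $t=2$ and tends to $3$ as $t\downarrow1$. At $t=1$, no schedule is safe. Thus, for linear $V$, if any schedule is safe, then so is $m_k\asymp k^{3+\varepsilon}$ for every $\varepsilon>0$.

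**Corollary 6.3** (Strong monotonicity)**.** *Let $V$ be Lipschitz and $\mu$-strongly monotone, and not necessarily linear. If $\dim\mathcal H<\infty$, every schedule with $\sum1/m_k<\infty$ is safe. If $\dim\mathcal H=\infty$, none is.*

*Proof.* The first claim is case (c) of Theorem 4.6. For the second, $V$ has a zero, and $\mu\,\mathrm{Id}\notin\mathfrak S_1$ is a lower curvature bound. Apply Theorem 5.2(i). □

In particular, the geometric schedules used in the strongly monotone analysis of [7] cannot replace the independent second batch in infinite dimension.

## 7. Conclusion

**Summary of contributions.** For monotone samples, the need for a fresh second batch is governed by the curvature of the mean operator. In finite dimension, the second batch can be dropped without changing the condition on the schedule. Under a trace-class curvature bound, it can be dropped at a polynomial cost in batch growth, whose exponent is exact for every linear operator. If the mean has a lower curvature bound of infinite trace, no schedule protects the method against all admissible oracles.

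**Future directions.** Three questions are not settled here. The first is the borderline schedule $m_k\asymp k^{a_*}$. The second is whether almost surely bounded noise can cause failure for every schedule outside the trace class, since the noise in Theorem 5.2(i) is only sub-Gaussian. The third is an exact criterion for nonlinear operators whose upper and lower curvature bounds lie in different Schatten classes.
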